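# Short Proofs of the Uniform Weak Laws for the Infinite-Degree U-process

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Heilig and Nolan gave two uniform weak laws of large numbers and a uniform linearization theorem for U-processes whose degree grows with the sample size. We give short, self-contained proofs. For the first law, an interpolation identity replaces their decoupling argument. It uses two samples and one pseudometric, and it allows unbounded envelopes under their truncation condition. One must read the entropy as $\log(1+N)$, or assume the weak law for one sequence of kernels, since the statement is otherwise false. For the other two theorems, the symmetrization step reduces to the pigeonhole principle. Their general condition (C) is unchanged, and their special conditions (A) and (B) carry side conditions that we make explicit.

Keywords: U-statistic, empirical process, symmetrization, uniform weak law of large numbers.

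## 1 Introduction

Let $X_1,\dots,X_n$ be independent with distribution $P$, and let $h$ be a symmetric kernel of degree $m=m(n)\le n$. Write $[n]=\{1,\dots,n\}$, and let $(n)_m$ be the set of $m$-tuples of distinct elements of $[n]$. The U-statistic with kernel $h$ is

$$U_{n,m}h=\frac{(n-m)!}{n!}\sum_{\pi\in(n)_m}h(X_{\pi_1},\dots,X_{\pi_m}).$$

When $m$ grows and $h$ ranges over a class $\mathcal H_m$, these statistics form an *infinite-degree U-process*. Heilig and Nolan (2001), cited below as HN, gave conditions on random covering numbers for the uniform weak law

$$\sup_{h\in\mathcal H_m}|U_{n,m}h-P^mh|\to0\quad\text{in probability.}\tag{1}$$

We follow the statements and numbering of the manuscript version of their paper, from which the journal text may differ.

HN's Theorem 1 obtains (1) by *partial symmetrization*, in which the first argument of the kernel receives a random sign and is drawn from a separate sample. Its proof expands the statistic into $2^m$ terms, in the manner of de la Peña (1992), and works with six samples and $m$ pseudometrics.

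Our proof takes two samples, exchanges each pair of observations with probability $t$, and differentiates in $t$. The derivative is already the mean of a partially symmetrized statistic, so no separate decoupling step is needed. The resulting constant is of order $m\log m$ instead of $2^m$. A single net then settles the case of bounded kernels. For unbounded kernels we leave the few heavy observations where they are.

HN's Theorems 3 and 4 give (1) and a linearization by *complete symmetrization*. There we keep the outline of Sherman (1994), which is to symmetrize, bound moments, and chain. The simplification is in the first step: among $2n$ signs, some $n$ agree. This remark replaces the $2^j$-term alternating kernel and the combinatorial inequality needed to control it. HN's Theorem 5 applies a known central limit theorem for independent summands, and we do not revisit it.

Section 2 states the results and the amendments they need, and Section 3 gives examples. Section 4 contains three elementary lemmas. The two proofs are in Sections 5 and 6.

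## 2 Notation

We write $\mathbb P$ for expectation and identify sets with their indicators. Limits are taken as $n\to\infty$. The variables $\sigma_i$ are independent fair signs, independent of the samples. Each $\mathcal H_m$ is a nonempty class of symmetric kernels with a $P^m$-integrable envelope $H_m$. Put

$$\Delta h=U_{n,m}h-P^mh .$$

As in HN, we take all suprema and covering numbers to be measurable.

**Hoeffding decomposition** The projected kernels are

$$h_{m(j)}(x_1,\dots,x_j)=(\delta_{x_1}-P)\times\cdots\times(\delta_{x_j}-P)\times P^{m-j}\,h .$$

They are *degenerate*: integrating out any one argument gives zero. Expanding the product of the measures $P+(\delta_{X_i}-P)$ gives Hoeffding's (1948) formula

$$\Delta h=\sum_{j=1}^m\binom mj U_{n,j}h_{m(j)}.\tag{2}$$

The class of $j$th projections is $\mathcal H_{m(j)}$, with envelope $H_{m(j)}$. We call these envelopes *standard* if they are obtained from the formula for $h_{m(j)}$ by replacing $h$ with $H_m$ and each $\delta_x-P$ with $\delta_x+P$.

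**Covering numbers** Let $N(\delta,d,\mathcal G)$ be the least size of a subset of $\mathcal G$ that comes within $d$-distance $\delta$ of every member of $\mathcal G$. A class with envelope $G$ is Euclidean$(A,V)$ if this number is at most $A\delta^{-V}$ for $0<\delta\le1$ under every pseudometric $Q|g-g'|/QG$, where $Q$ is a measure with $0<QG<\infty$ (Nolan and Pollard, 1987).

Let $\omega=(X,X')$ be a pair of independent samples of size $n$ from $P$. Define

$$a_ih(\omega)=\frac{(n-m)!}{(n-1)!}\sum_{\pi\in(n)_m:\ \pi_1=i}h(X'_i,X_{\pi_2},\dots,X_{\pi_m}).$$

Let $U_{2n,j}$ be the U-statistic on the pooled sample $W_1,\dots,W_{2n}$. Up to the names of the samples, the pseudometrics we need from HN are

$$d_{1,0}(h,h')=\frac{\sum_i|a_ih-a_ih'|}{\sum_i a_iH_m},\qquad d_{2,j}(g,g')=\left[\frac{U_{2n,j}(g-g')^2}{U_{2n,j}G^2}\right]^{1/2}.$$

The second applies to a class of degree $j$ with envelope $G$. We set $0/0=0$.

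**Main results**

**Theorem 1 (Uniform weak law, partial symmetrization)** *Suppose that for each $\varepsilon\in(0,1]$ there are constants $K_m>0$ such that*

1. $\limsup P^mH_m\{H_m>K_m\}<\varepsilon$;
2. $2^{m+1}K_mn^{-1/2}\,\mathbb P\big[\log N\big(\varepsilon^2/(2^{m+3}K_m),d_{1,0},\mathcal H_m\big)\big]^{1/2}\to0$.

*Then*

$$\mathbb P\sup_{h,h'\in\mathcal H_m}|\Delta h-\Delta h'|\to0 .$$

*Thus (1) holds if and only if $\Delta h\to0$ in probability along one sequence of kernels $h\in\mathcal H_m$. If condition 2 holds with $\log(1+N)$ in place of $\log N$, then $\mathbb P\sup_{\mathcal H_m}|\Delta h|\to0$, and so (1) holds.*

For the second theorem, fix $k\in\{0,1\}$. Given positive integers $r_j$, which may depend on $n$, put

$$I_j=\mathbb P\left[\big(U_{2n,j}H_{m(j)}^2\big)^{1/2}\int_0^{1/4}N(x,d_{2,j},\mathcal H_{m(j)})^{1/(2r_j)}\,dx\right],\qquad b_j=\binom mj\sqrt{j!}\left(\frac{16r_j-8}{n}\right)^{j/2}.$$

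Consider the following conditions.

(A) $H_m\le K_m$, each $\mathcal H_{m(j)}$ is Euclidean$(A,V_m)$ for an envelope $H_{m(j)}\le2^jK_m$, with $A$ fixed and $V_m\ge1$, and
$$K_m(m^2V_m)^{(k+1)/2}n^{-1/2}\to0.$$

(B) For some $p\in[0,1)$ we have $r_j^j/r_{j-1}^{j-1}\le n^p$ for $2\le j\le m$, and
$$(2r_{k+1}-1)^{(k+1)/2}m^{k+1}n^{-1/2}\sum_{j=k+1}^mI_j\to0 .$$
In addition, either the envelopes are standard or $m^2=O(n^{1-p})$.

(C) $\sum_{j=k+1}^m b_jI_j=o(n^{-k/2})$.

**Theorem 2 (Uniform weak law and linearization, complete symmetrization)** *If (A), (B) or (C) holds with $k=0$, then $\mathbb P\sup_{\mathcal H_m}|\Delta h|\to0$. If one of them holds with $k=1$, then*

$$\sqrt n\;\mathbb P\sup_{\mathcal H_m}\big|\Delta h-mU_{n,1}h_{m(1)}\big|\to0 .$$

**Comparison of conditions** Condition 2 is only the first term of the entropy hypothesis in HN's Theorem 1. Their further sum over $m$ pseudometrics is not needed. The difference between $\log N$ and $\log(1+N)$ matters only when $N=1$. Example 2 shows that their statement needs this amendment.

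Theorem 2 gives HN's Theorems 3 and 4 without their assumption that $P^mH_m^2$ stays bounded. Condition (C) is theirs. In (A) we have written out the bound $H_m\le K_m$, which their proof uses, and the normalization $V_m\ge1$. The last sentence of (B) is absent from their statement, but their Appendix uses $m\le(n^{1-p}/8)^{1/2}$ to pass from (B) to (C). Example 3 shows that the sentence cannot be deleted.

**Related work** The derivative formula in Section 5 is that of Margulis (1974) and Russo (1981). The way we use it is inspired by Pisier's (1986) inequality on the discrete cube, and especially by Ivanisvili, van Handel and Volberg (2020), who express such derivatives through random weights correlated with the noise. Eskenazis and Ivanisvili (2020, Theorem 3) used polynomial approximation to obtain a constant logarithmic in the degree in Pisier's inequality. Our Legendre weight has the same purpose. These inequalities do not directly give Theorem 1, because their gradients contain kernels with all arguments from one sample, which $d_{1,0}$ does not measure. We use none of them.

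Hoeffding's (1963) averaging over disjoint blocks gives a quick proof of (1) for bounded Euclidean classes, but it does not give Theorem 1 (Example 1). Ritzwoller and Syrgkanis (2026) use disjoint blocks to decouple with constant one, on $m$ samples of size $\lfloor n/m\rfloor$. Song, Chen and Kato (2019) and Minsker and Yao (2026) obtain finer bounds for finite and Euclidean classes, respectively. All three papers rely on Sherman's symmetrization. Removing terms of a degenerate statistic by conditioning is a standard device (de la Peña and Giné, 1999), but we have not seen it combined with the pigeonhole principle as in Lemma 8.

## 3 Examples

**Example 1** Let $P$ be uniform on $[0,1]$ and let $m=2$. For each finite family of disjoint two-point sets, let $h(x,y)$ indicate that $\{x,y\}$ belongs to the family. Take the envelope $1$. Almost surely $0\le a_ih\le1/(n-1)$ for all $h$, so $N(\delta,d_{1,0},\mathcal H_2)=1$ for large $n$, and Theorem 1 gives (1). Yet $P^2h=0$ for all $h$, while some $h$ equals $1$ on all the blocks $(X_1,X_2),(X_3,X_4),\dots$. The block averages therefore fail the uniform law.

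**Example 2** Let the observations be fair signs, let $m=n$, and let the class consist of the single kernel $x_1\cdots x_n$. All covering numbers equal $1$, so every condition on $\log N$ holds, but $|\Delta h|=1$. The same example rules out $V_m=0$ in (A).

**Example 3** Let each observation be a sequence $x(1),x(2),\dots$ of independent fair signs. Take $m=n$ and the kernels

$$h_l=\{x_1(l)=\dots=x_n(l)=1\},\qquad 1\le l\le2^n .$$

The $j$th projection of $h_l$ is $2^{-n}x_1(l)\cdots x_j(l)$. With $H_m=1$, $H_{m(j)}=2^{-n}$ and $r_j=1$, we have $I_j\le2^{-n/2}$. Thus all of (B) holds except its last sentence. But $\max_l\Delta h_l=1-2^{-n}$ with probability tending to $1-e^{-1}$.

## 4 Preliminaries

The first two lemmas serve Theorem 1, and the third serves Theorem 2.

**Lemma 3 (Finite maximal inequality)** *If $v$ ranges over $N$ vectors in $[-L,L]^n$, then $\mathbb P\max_v\sum_i\sigma_iv_i\le L(2n\log N)^{1/2}$.*

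*Proof.* This is standard. By Jensen's inequality and $\cosh x\le e^{x^2/2}$, the left side is at most $\lambda^{-1}\log N+\lambda nL^2/2$ for every $\lambda>0$. Take the infimum over $\lambda$. $\square$

Write $s(t)=\min(t,1-t)$.

**Lemma 4 (Weight)** *There is a function $w\ge0$ on $(0,1)$ with $\int_0^1w\le8\log(3m)$ such that $\int_0^1 qsw=\int_0^1q$ for every polynomial $q$ of degree less than $m$.*

*Proof.* Let $\Lambda$ be the Legendre polynomial of degree $2m$. On $[-1,1]$ it is orthogonal to all polynomials of lower degree, and it satisfies $\Lambda(\pm1)=1$, $|\Lambda|\le1$ and $|\Lambda'|\le m(2m+1)$ (Szegő, 1975, Chapters IV and VII). Put $w(t)=[1-\Lambda(2t-1)]/s(t)$. Orthogonality gives the identity. Also $0\le w\le\min(6m^2,2/s)$, and this bound has integral $4+4\log(3m^2/2)\le8\log(3m)$. $\square$

The next lemma is due to Bonami (1970). We include the usual induction (see O'Donnell, 2014, Chapter 9). Write $\sigma_S=\prod_{i\in S}\sigma_i$.

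**Lemma 5 (Moment inequality)** *For a finite sum $f=\sum_Sv_S\sigma_S$ with real coefficients and an integer $r\ge1$,*

$$\|f\|_{2r}^2\le\sum_S(2r-1)^{|S|}v_S^2 .$$

*Proof.* We have $\binom{2r}{2l}/\binom rl=\prod_{i=0}^{l-1}\frac{2r-2i-1}{2i+1}\le(2r-1)^l$. Hence $\mathbb P(x+\sigma_1y)^{2r}\le(x^2+(2r-1)y^2)^r$ for real $x,y$. Write $f=f_0+\sigma_1f_1$, where $f_0$ and $f_1$ do not involve $\sigma_1$. Then

$$\|f\|_{2r}^2\le\|f_0^2+(2r-1)f_1^2\|_r\le\|f_0\|_{2r}^2+(2r-1)\|f_1\|_{2r}^2 .$$

Induct on the number of signs. $\square$

## 5 Partial symmetrization technique

In this section we drop the subscript $m$ from $\mathcal H$, $H$ and $K$, and suprema are over $h\in\mathcal H$. Write $N(\delta)=N(\delta,d_{1,0},\mathcal H)$. Let $Uh(\omega)$ be the U-statistic on the first sample of $\omega$. For $S\subseteq[n]$, let $\omega^S$ be $\omega$ with $X_i$ and $X_i'$ exchanged for each $i\in S$.

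Let $u_1,\dots,u_n$ be independent uniform variables on $(0,1)$, independent of $\omega$, and let $\mathbb P_u$ average over them alone. Realize the signs as $\sigma_i=\operatorname{sign}(\frac12-u_i)$. Then

$$\mathbb P_u\,\sigma_i\{u_i\le t\}=s(t)=-\mathbb P_u\,\sigma_i\{u_i>t\}.\tag{3}$$

**Lemma 6 (Interpolation identity)** *Fix $\omega$ and $J\subseteq[n]$, and put $S_t=\{i\in J:u_i\le t\}$. Then*

$$Uh(\omega)-Uh(\omega^J)=\int_0^1\mathbb P_u\left[\frac mn\sum_{i\in J}\sigma_i\,a_ih(\omega^{S_t})\right]w(t)\,dt .$$

*Proof.* Let $\varphi(t)=\mathbb P_uUh(\omega^{S_t})$. Each term of $Uh$ involves $m$ indices, so $\varphi$ is a polynomial of degree at most $m$. We claim that

$$\begin{aligned}-\varphi'(t)&=\sum_{i\in J}\mathbb P_u\big[Uh(\omega^{S_t\setminus\{i\}})-Uh(\omega^{S_t\cup\{i\}})\big]\\&=\frac mn\sum_{i\in J}\mathbb P_u\big[a_ih(\omega^{S_t\cup\{i\}})-a_ih(\omega^{S_t\setminus\{i\}})\big]\\&=\frac1{s(t)}\,\frac mn\sum_{i\in J}\mathbb P_u\,\sigma_i\,a_ih(\omega^{S_t}).\end{aligned}$$

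The first line is the product rule for the probabilities $t^{|S|}(1-t)^{|J\setminus S|}$. For the second line, note that tuples not containing $i$ cancel. The remaining tuples form a fraction $m/n$ of the total. By symmetry of $h$, their average on any double sample is $a_ih$ evaluated after exchanging the $i$th pair. The third line follows from (3) by integrating over $u_i$ first.

Multiply by $s(t)w(t)$ and integrate. By Lemma 4, the left side becomes $\varphi(0)-\varphi(1)$. $\square$

We now let $J$ depend on $\omega$. Call $J$ *stable* if $J(\omega^S)=J(\omega)$ whenever $S\subseteq J(\omega)$. For stable $J$ and fixed $u$ and $t$, the map $\omega\mapsto\omega^{S_t}$ preserves both $J$ and the law of $\omega$. Indeed, on each event $\{J=J_0\}$ it is a fixed exchange of coordinates that maps the event onto itself. Taking $t=1$ shows that $\omega^J$ has the law of $\omega$.

**Lemma 7 (Partial symmetrization bound)** *Let $c_m=8m\log(3m)$. If $J$ is stable and $a_iH\le L$ for all $i\in J$, where $L$ is a constant, then for every $\delta>0$,*

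$$\mathbb P\sup\big[Uh(\omega)-Uh(\omega^J)\big]\le c_m\,\mathbb P\sup\frac1n\sum_{i\in J}\sigma_i\,a_ih(\omega)\le c_m\left[\delta P^mH+L\,\mathbb P\sqrt{\frac{2\log N(\delta)}n}\,\right].$$

*Proof.* In Lemma 6, move the supremum inside the integral and $\mathbb P_u$, and average over $\omega$. By stability we may then replace $\omega^{S_t}$ with $\omega$. The resulting expectation is nonnegative and does not depend on $t$, which gives the first inequality.

For the second, fix $\omega$ and replace each $h$ by its nearest point in a minimal $\delta$-net. The error is at most $\delta n^{-1}\sum_ia_iH$, which has mean $\delta P^mH$. Apply Lemma 3 to the net. $\square$

By Jensen's inequality, $\mathbb P\sup\Delta h\le\mathbb P\sup[Uh(\omega)-Uh(\omega^{[n]})]$. When $H\le K$, the choice $J=[n]$ and $L=K$ is all that Theorem 1 requires, with $c_m$ in place of $2^m$.

For unbounded $H$ we do not truncate the kernels, because truncation can destroy cancellation inside $a_i(h-h')$ and so increase distances. We choose $J$ to exclude the heavy indices instead.

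**Proof of Theorem 1.** Fix $\varepsilon$ and the corresponding $K$. Put $T=H\{H>K\}$, so that $H\le K+T$. Let $R$ be a uniformly random subset of $[n]$, independent of everything else. We exchange the pairs in $R$ and then those in its complement. Since $(\omega^R,R^c)$ has the law of $(\omega,R)$,

$$\mathbb P\sup\Delta h\le\mathbb P\sup\big[Uh(\omega)-Uh(\omega^{[n]})\big]\le2\,\mathbb P\sup\big[Uh(\omega)-Uh(\omega^R)\big].\tag{4}$$

Define

$$M_i=\max_{S\subseteq R}a_iT(\omega^S),\qquad J=\{i\in R:\ M_i\le m(3/2)^mK\}.$$

Exchanges within $R$ do not change $M_i$, so $J$ is stable for each fixed $R$. For $i\in J$ we have $a_iH\le K+M_i\le L$, where $L=2m(3/2)^mK$.

As $S$ ranges over the subsets of $R$, the term of $a_iT(\omega^S)$ indexed by $\pi$ has $2^{|R\cap\pi|}$ versions, each with mean $P^mT$. Bound their maximum by their sum. Since $\mathbb P\,2^{|R\cap\pi|}=(3/2)^m$, we get $\mathbb PM_i\le(3/2)^mP^mT$. Markov's inequality then gives $\mathbb P|R\setminus J|\le nP^mT/(mK)$.

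The statistics $Uh(\omega^J)$ and $Uh(\omega^R)$ differ only in the tuples that meet $R\setminus J$. These form a fraction at most $m|R\setminus J|/n$ of all tuples. Hence

$$\mathbb P\sup\big[Uh(\omega^J)-Uh(\omega^R)\big]\le\mathbb P\left[\frac{2Km|R\setminus J|}{n}+UT(\omega^J)+UT(\omega^R)\right]\le4P^mT.\tag{5}$$

Combine (4), (5) and Lemma 7, applied conditionally on $R$:

$$\mathbb P\sup\Delta h\le8P^mT+2c_m\delta P^mH+2c_mL\,\mathbb P\sqrt{\frac{2\log N(\delta)}n}.\tag{6}$$

Take $\delta=\varepsilon^2/(2^{m+3}K)$, and take $n$ so large that $P^mT<\varepsilon$. If $K\le\varepsilon$, then directly $\mathbb P\sup\Delta h\le2P^mH\le4\varepsilon$. Otherwise $P^mH\le2K$, and the second term of (6) is at most $4\varepsilon^2$ because $m\log(3m)\le2^m$. The third term tends to zero by condition 2, because $c_mL=O(2^mK)$. Thus $\limsup\mathbb P\sup\Delta h\le12\varepsilon$ for every $\varepsilon\in(0,1]$.

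The same bound holds for $-\mathcal H$, and adding the two gives $\mathbb P\sup_{h,h'}|\Delta h-\Delta h'|\to0$. For the last assertion, apply this result to $\mathcal H\cup\{0\}$, whose covering numbers are at most $1+N$. $\square$

## 6 Complete symmetrization technique

Let $\mathcal G$ be a class of symmetric degenerate kernels of degree $j\le n$ with integrable envelope $G$. On the pooled sample define

$$Z(g)=\sum_{S\subseteq[2n],\ |S|=j}\sigma_S\,g(W_S),$$

where $W_S$ lists the observations indexed by $S$.

**Lemma 8 (Complete symmetrization)** $\ \binom nj\,\mathbb P\sup_{\mathcal G}|U_{n,j}g|\le\mathbb P\sup_{\mathcal G}|Z(g)|$.

*Proof.* Fix the $2n$ signs. Some $n$ of them agree, say those indexed by $E$. By degeneracy, the conditional mean of $Z(g)$ given $W_E$ is $\pm\sum_{S\subseteq E,\,|S|=j}g(W_S)$. Apply Jensen's inequality and average over the signs. $\square$

The coefficients of $Z(g)$ are exactly the values of $g$ that enter $d_{2,j}$. The usual moment form of chaining (Pisier, 1983) therefore applies directly.

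**Lemma 9 (Maximal inequality)** *Let $\tau=(U_{2n,j}G^2)^{1/2}$. For every integer $r\ge1$,*

$$\mathbb P\sup_{\mathcal G}|U_{n,j}g|\le8\sqrt{j!}\left(\frac{16r-8}n\right)^{j/2}\mathbb P\left[\tau\int_0^{1/4}N(x,d_{2,j},\mathcal G)^{1/(2r)}\,dx\right].$$

*Proof.* If $j>n/2$, then $j!(8/n)^j\ge(4/e)^j\ge1$ and the integral is at least $1/4$. The trivial bound $\mathbb P\sup|U_{n,j}g|\le P^jG\le\mathbb P\tau$ then suffices.

Suppose $j\le n/2$, and condition on $W$. Put $B=(2r-1)^{j/2}\binom{2n}j^{1/2}\tau$. Lemma 5 gives

$$\|Z(g)\|_{2r}\le B,\qquad\|Z(g)-Z(g')\|_{2r}\le B\,d_{2,j}(g,g').$$

For $l\ge2$, take a minimal $2^{-l}$-net, of size $N_l$, and let $e_l$ be the expected maximum of $|Z|$ over it. The maximum of $N$ variables has mean at most $N^{1/(2r)}$ times their largest $L^{2r}$ norm. Linking each point of a net to a nearest point of the preceding net, we get

$$e_2\le BN_2^{1/(2r)},\qquad e_l\le e_{l-1}+2^{1-l}BN_l^{1/(2r)}\quad(l\ge3).$$

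By the Cauchy–Schwarz inequality, $Z$ is Lipschitz in $d_{2,j}$, uniformly in the signs. So the conditional mean of $\sup|Z|$ equals

$$\lim_le_l\le4B\sum_{l\ge2}2^{-l}N_l^{1/(2r)}\le8B\int_0^{1/4}N(x,d_{2,j},\mathcal G)^{1/(2r)}\,dx .$$

Average over $W$, apply Lemma 8, and use

$$\binom{2n}j\Big/\binom nj^2=j!\prod_{i=0}^{j-1}\frac{2n-i}{(n-i)^2}\le j!\left(\frac8n\right)^j.\qquad\square$$

**Proof of Theorem 2.** By (2), we must show that

$$D_k=\mathbb P\sup_{\mathcal H_m}\Big|\sum_{j=k+1}^m\binom mjU_{n,j}h_{m(j)}\Big|$$

is $o(n^{-k/2})$. Since $P^jH_{m(j)}\le4I_j$, Lemma 9 applies to $\mathcal H_{m(j)}$ whenever $I_j$ is finite. It gives

$$D_k\le8\sum_{j=k+1}^mb_jI_j .\tag{7}$$

This proves the theorem under (C). The calculations for (A) and (B) are in the Appendix. $\square$

## 7 Appendix

Both calculations use the bound $b_j\le(16r_jm^2/n)^{j/2}/\sqrt{j!}$.

**Proof under (A)** Here $C$ denotes constants that depend only on $A$. Write $G=H_{m(j)}$, and define a measure by $Qf=U_{2n,j}(fG)$. If $QG=0$, the class has $d_{2,j}$-diameter zero. Otherwise $d_{2,j}(g,g')^2\le2Q|g-g'|/QG$. In both cases

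$$N(x,d_{2,j},\mathcal H_{m(j)})\le A(2/x^2)^{V_m},\qquad0<x\le1 .$$

Take $r_j=\lceil2V_m\rceil\le3V_m$. The integrand in $I_j$ is then at most $Cx^{-1/2}$, so $I_j\le C2^jK_m$. With $\rho=m^2V_m/n$, it follows that

$$b_jI_j\le CK_m(192\rho)^{j/2}/\sqrt{j!}.$$

If $\rho\le1$, summing in (7) gives $D_k\le CK_m\rho^{(k+1)/2}$. If $\rho>1$, the same bound follows from $D_0\le2K_m$ and $D_1\le2K_m+8b_1I_1$. By (A), this bound is $o(n^{-k/2})$. $\square$

**Proof under (B)** Put $l=j-k-1$. The ratio condition gives $r_j^j\le r_{k+1}^{k+1}n^{pl}$. Hence

$$b_j\le\left(\frac{16r_{k+1}m^2}n\right)^{(k+1)/2}\left[\frac{(16m^2n^{p-1})^l}{l!}\right]^{1/2}\le\left(\frac{16r_{k+1}m^2}n\right)^{(k+1)/2}\exp(8m^2n^{p-1}).$$

When $m^2=O(n^{1-p})$, the exponential is bounded, and (B) implies (C).

It remains to treat standard envelopes along those $n$ for which $m^2>n^{1-p}$. For such $n$ we have $m>k$, and (B) gives

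$$2^mP^mH_m=P^mH_{m(m)}\le4I_m=o(\sqrt n).$$

Therefore $D_k\le(2+2m)P^mH_m=o(m2^{-m}\sqrt n)$. This is $o(n^{-1/2})$ because $m>n^{(1-p)/2}$. $\square$
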